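# Controllability of the relativistic Maxwell–Newton–Lorentz equations by a static magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which states can be approached when one time-independent vacuum magnetic field acts on finitely many extended charges coupled to Maxwell's equations in a perfectly conducting cavity. The cavity is a bounded, simply connected Lipschitz domain with connected boundary, and the charges start at distinct points with nonzero momenta. Although the control does no work, particles and field are approximately controllable in large time, in the energy norm, up to exactly three obstructions. The energy is conserved, cavity modes at zeros of the form factor evolve freely, and the charges cannot leave their component of the energetically allowed region. The Dirichlet data of the magnetic potential may be supported in any open part of the wall. Exact controllability fails, and the control time is not uniform in the target.

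**Key words.** Approximate controllability, Maxwell's equations, Abraham model, Dirichlet control, relaxation, harmonic approximation.

**AMS subject classification.** 93B05, 93B03, 35Q61, 49J45, 78A35

## 1 Introduction

Meyer, Schnepp and Thoma [15] steer a relativistic charge through a conducting cavity by an external magnetic field. The field is the gradient of a harmonic function, whose boundary values are the control. They prove existence of optimal controls and derive optimality conditions. We ask what such a control can achieve for the whole state, that is, for the particles together with the electromagnetic field in the cavity.

At first sight it can achieve little. The control is fixed once and for all, it is analytic in space, and it does not appear in Maxwell's equations. It also does no work, and [15, Section 7.4] notes accordingly that it cannot accelerate or decelerate the particle. In the coupled system, however, the magnet decides how the particles exchange energy with the cavity. We show that this indirect influence is as large as the conservation laws allow.

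We assume that the cavity is a bounded, simply connected Lipschitz domain with connected boundary, and that the particles start at distinct points with nonzero momenta. Theorem 4.5 shows that static harmonic fields approximate every motion in which the kinetic energies stay positive and each particle moves at most at the speed belonging to its energy. Theorem 5.4 then identifies the states that can be approached in large time. They form the closure of one component of the energy shell, once the modes that do not couple to the charges are removed. For instance, a static magnet can transfer almost all of the coupled radiation energy to one chosen particle. No bound on the size of the control is imposed.

We know of no earlier controllability result for this system, even with time-dependent fields. Besides [15], the closest work is that of Glass and Han-Kwan [9] on the relativistic Vlasov–Maxwell system on a two-dimensional torus. Their control is a time-dependent interior source. In control of waves by moving points [12], the intensity of the source is at one's disposal, whereas here the charges are fixed and obey their own equations of motion. Recent work on magnetic control of kinetic models treats optimality systems [1] or feedback laws with an additional electric control [13].

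Several ingredients are borrowed. Time-dependent harmonic potentials obtained by Runge approximation steer fluid particles in [5, 10]. A local construction near a curve followed by global approximation is the method of [6]. Our relaxation follows the Filippov–Ważewski principle [2]. Resonant averaging is a standard tool in quantum control [4], and the physical mechanism is that of the free-electron laser and its inverse [17]. The new difficulty is that one static field must guide the particles for the whole time, without feedback, while their own radiation acts back on them.

Sections 2 and 3 contain the model and its reduction to cavity modes. Section 4 identifies the obstructions and proves the relaxation theorem. Controllability is established in Section 5, and Section 6 discusses consequences and limitations. The harmonic approximation lemma is proved in Appendix A.

## 2 Statement of the physical model

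We use the model of [15] for $N\ge1$ particles, cf. [15, Remark 2.2], in units where the speed of light, the permittivity and the permeability equal one. Particle $j$ has mass $m_j>0$, charge $q_j\ne0$, position $r_j$ and momentum $p_j$. Its energy and velocity are
$$\gamma_j=\sqrt{m_j^2+|p_j|^2},\qquad v_j=p_j/\gamma_j .$$
Its charge is distributed with a profile $\varphi$, and we put $\rho_r=\sum_jq_j\varphi(\cdot-r_j)$. In the cavity $\Omega$, with wall $\Gamma$ and outer normal $n$, the equations are
$$
\begin{aligned}
&\partial_tE-\operatorname{curl}B=-\sum_jq_j\varphi(x-r_j)v_j,\qquad \partial_tB+\operatorname{curl}E=0,\\
&\operatorname{div}E=\rho_r,\qquad \operatorname{div}B=0,\qquad E\times n=0,\quad B\cdot n=0\ \text{ on }\Gamma,\\
&\dot r_j=v_j,\qquad \dot p_j=q_j\int_\Omega\varphi(x-r_j)\big[E+v_j\times(B+\nabla\eta)\big]\,dx .
\end{aligned}\tag{2.1}
$$
Maxwell's equations are understood in the mild sense. The potential $\eta=\eta_u$ is the very weak solution of
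$$\Delta\eta=0\ \text{ in }\Omega,\qquad \eta=u\ \text{ on }\Gamma,$$
see [15, Section 3.2]. The control $u\in L^2(\Gamma)$ does not depend on time.

## 3 The controllability problem

### 3.1 Standing assumptions and notation

**Assumption 3.1 (Domains).** The set $\Omega\subset\mathbb R^3$ is a bounded, simply connected Lipschitz domain with connected boundary. The particles have to stay in an open set $D\subset\Omega$ with $\operatorname{dist}(D,\Gamma)>R$. A nonempty, relatively open set $\Gamma_0\subset\Gamma$ is fixed.

**Assumption 3.2 (Data).**

- The profile $\varphi\in C^{2,1}(\mathbb R^3)$ is radial, nonnegative, supported in $B_R(0)$, and has integral one.
- The initial fields belong to $X=L^2(\Omega;\mathbb R^3)$ and satisfy both Gauss laws and $B\cdot n=0$.
- The initial positions $r_j^0\in D$ are distinct, and all initial momenta $p_j^0$ are nonzero.

These assumptions hold throughout. A control is *admissible on* $[0,T]$ if $r_j(t)\in D$ for all $j$ and all $t\in[0,T]$. Thus $D$ plays the role of the interior of the constraint set $\tilde\Omega$ in [15]. We write $\gamma_j^0$ for the initial energies and $C$ for a generic constant.

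### 3.2 The reduced state system

The divergence-free fields in $X$ have an orthonormal basis $\{\mathbf e_k\}$ with
$$\operatorname{curl}\operatorname{curl}\mathbf e_k=\omega_k^2\mathbf e_k,\qquad \mathbf e_k\times n=0,\qquad 0<\omega_1\le\omega_2\le\dots\to\infty .$$
The fields $\mathbf b_k=\omega_k^{-1}\operatorname{curl}\mathbf e_k$ form an orthonormal basis of the divergence-free fields with zero normal trace, see [16, Chapters 3 and 4]. Let $\phi_r\in H_0^1(\Omega)$ solve $-\Delta\phi_r=\rho_r$, and write
$$E=-\nabla\phi_r+\sum_k(\operatorname{Re}a_k)\,\mathbf e_k,\qquad B=\sum_k(\operatorname{Im}a_k)\,\mathbf b_k,\qquad V(r)=\tfrac12\|\nabla\phi_r\|_X^2 .$$

The components of $\mathbf e_k$ and $\mathbf b_k$ solve the Helmholtz equation and are therefore real analytic in $\Omega$. The mean value formula gives, for $x\in D$,
$$\int_\Omega\varphi(y-x)\mathbf e_k(y)\,dy=\hat\varphi(\omega_k)\mathbf e_k(x),\qquad \hat\varphi(\omega):=\int_{\mathbb R^3}\varphi(y)\frac{\sin\omega|y|}{\omega|y|}\,dy,$$
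and likewise for $\mathbf b_k$. In the same way, smearing leaves $\nabla\eta$ unchanged.

We call the mode $k$ *dark* if $\hat\varphi(\omega_k)=0$, and *coupled* otherwise. A dark mode exerts no force and is not driven by the particles. Hence $a_k(t)=e^{-\mathrm i\omega_kt}a_k(0)$ for every admissible control, and we remove these modes from the state.

Let $\mathcal X$ be the complex $\ell^2$-space over the coupled modes, $\Lambda=\operatorname{diag}(\omega_k)$, and $P_\lambda$ the projection onto $\ker(\Lambda-\lambda)$. For $\xi\in\mathbb C^3$ define, without complex conjugation,
$$F(x)\xi=\big(\hat\varphi(\omega_k)\,\mathbf e_k(x)\cdot\xi\big)_k,\qquad G(x)\xi=\big(\hat\varphi(\omega_k)\,\mathbf b_k(x)\cdot\xi\big)_k .$$
We further set
$$\mathcal E_j=-\nabla_{r_j}V(r)+q_jF(r_j)^\top\operatorname{Re}a,\qquad \mathcal B_j=G(r_j)^\top\operatorname{Im}a .$$
Testing Maxwell's equations with $\mathbf e_k$ and $\mathbf b_k$ turns (2.1) into
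$$
\dot r_j=v_j,\qquad \dot p_j=\mathcal E_j+q_jv_j\times\big(\mathcal B_j+\nabla\eta(r_j)\big),\qquad \dot a=-\mathrm i\Lambda a-\sum_jq_jF(r_j)v_j . \tag{3.1}
$$
With the dark modes fixed, convergence of $(r,p,a)$ is equivalent to convergence of $(r,p,E,B)$ in $\mathbb R^{6N}\times X^2$.

**Lemma 3.3.**

1. The maps $F$, $G$ and $V$ are $C^2$ near $\bar D$ and $\bar D^N$, respectively. The maps $\Lambda F$ and $\Lambda G$ are continuous with values in $\mathcal L(\mathbb C^3,\mathcal X)$.
2. There are infinitely many coupled modes.
3. For every ball $U\subset D$ and every $\lambda$, the vectors $P_\lambda F(x)\zeta$ with $x\in U$ and $\zeta\in\mathbb C^3$ span $P_\lambda\mathcal X$.

*Proof.* The sequences $F(x)\xi$ and $G(x)\xi$ are Fourier coefficients of $\varphi(\cdot-x)\xi$. The sequences $\Lambda F(x)\xi$ and $\Lambda G(x)\xi$ are Fourier coefficients of its curl. This and $\varphi\in C_c^2$ give the first assertion.

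If only finitely many modes were coupled, that curl would be a finite combination of the $\mathbf b_k$, hence analytic. But for $\xi\neq0$ it is nonzero and compactly supported.

Finally, let $d\in P_\lambda\mathcal X$ be orthogonal to all the vectors in the third assertion. Then $\sum_k\bar d_k\mathbf e_k$ vanishes on $U$, and by analyticity on $\Omega$. Thus $d=0$. ∎

Throughout we write $z(t)=e^{\mathrm i\Lambda t}a(t)$. In the variables $(r,p,z)$, system (3.1) is an ordinary differential equation in a Hilbert space, with a right-hand side that is continuous in time and locally Lipschitz in the state.

**Definition 3.4.** The *reachable set* $\mathcal R_T$ consists of the states $(r,p,a)(T)$ produced by controls that are admissible on $[0,T]$. Put
$$H(r,\gamma,a)=\sum_j(\gamma_j-m_j)+V(r)+\tfrac12|a|^2,\qquad h=H(r^0,\gamma^0,a^0).$$
Let $W$ be the connected component of $\{r\in D^N:V(r)<h\}$ that contains $r^0$. The *energy shell* is
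$$\Sigma=\{(r,p,a)\in W\times\mathbb R^{3N}\times\mathcal X:\ H(r,\gamma(p),a)=h\}.$$

## 4 Analysis of the state equation

Every admissible solution satisfies two equations in which the control does not appear:
$$\dot\gamma_j=\mathcal E_j\cdot\dot r_j,\qquad \dot z=-e^{\mathrm i\Lambda t}\sum_jq_jF(r_j)\dot r_j . \tag{4.1}$$
We call $(r,\gamma,a)$ a *kinematic solution* if it starts at $(r^0,\gamma^0,a^0)$, each $r_j$ is a 1-Lipschitz curve in $\bar D$, and (4.1) holds. A kinematic solution can always be continued by keeping $r$ constant. This freezes $(r,\gamma,z)$.

**Lemma 4.1.** Kinematic solutions conserve $H$. Those defined on $[0,T]$ form a compact set in the topology of uniform convergence.

*Proof.* By (4.1),
$$\tfrac{d}{dt}\tfrac12|z|^2=-\sum_jq_j\,\dot r_j\cdot F(r_j)^\top\operatorname{Re}a=-\tfrac{d}{dt}\Big(\sum_j\gamma_j+V(r)\Big).$$
The derivative $\dot z$ takes values in a fixed compact subset of $\mathcal X$, whose closed convex hull is also compact. Hence $z$ is uniformly Lipschitz with values in a compact set. Then $\mathcal E_j$ is bounded, $\gamma$ is uniformly Lipschitz, and the Arzelà–Ascoli theorem applies.

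Along a uniformly convergent sequence, the velocities converge weakly-$*$ in $L^\infty$. Since (4.1) is linear in $\dot r$ with uniformly convergent coefficients, it holds in the limit. ∎

**Lemma 4.2.** For every $T$ we have $\mathcal R_T\subset\bar\Sigma$.

*Proof.* Energy conservation gives $V(r(t))\le h$. Suppose that equality holds at $t_0$. Then $p(t_0)=0$ and $a(t_0)=0$. If $\nabla V(r(t_0))$ vanished, this state would be stationary, which by uniqueness contradicts $p^0\ne0$.

Hence $\dot p(t_0)=-\nabla V(r(t_0))\ne0$, so such times are isolated. Moreover, by the implicit function theorem, $r(t_0)$ has a neighborhood whose intersection with $\{V<h\}$ is connected. It follows that $r(t)\in W$ for all but finitely many $t\in[0,T]$, which proves the claim. ∎

A particle with energy $\gamma_j$ has speed $\sigma_j(\gamma_j)=(1-m_j^2/\gamma_j^2)^{1/2}$. We now relax this equality to an inequality.

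**Definition 4.3.** A *relaxed motion* is a kinematic solution with $r_j(t)\in D$ and $\gamma_j(t)>m_j$ for all $j$ and $t$, such that
$$\dot r_j=\sigma_j(\gamma_j)\,w_j(t) \tag{4.2}$$
with measurable functions $w_j$ satisfying $|w_j|\le1$.

To realize such motions we need harmonic fields with prescribed values along arcs. Uniform approximation on the arcs alone would not suffice, because it gives no control on the field that a slightly displaced particle sees. The next lemma provides a tube around the arcs, with an error that is small compared with the radius of the tube. Its proof is in Appendix A.

**Lemma 4.4.** Let $r_j\in C^2([0,T];D)$ be injective, with $\dot r_j\ne0$ and pairwise disjoint images, and let $\beta_j\in C^1([0,T];\mathbb R^3)$. There is a constant $L$ with the following property. For every $\mu>0$ there are $\delta\in\,]0,\mu]$ and a control $u$ such that
$$|\nabla\eta_u(x)-\beta_j(t)|\le L|x-r_j(t)|+\mu\delta\qquad\text{whenever }|x-r_j(t)|\le\delta . \tag{4.3}$$
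One can take for $u$ either the trace of a harmonic polynomial or a function vanishing outside $\Gamma_0$.

**Theorem 4.5 (Relaxation).** Let $(r,\gamma,a)$ be a relaxed motion on $[0,T]$ with $T>0$, and let $\nu_1,\dots,\nu_N$ be unit vectors. Then there are controls, admissible on $[0,T]$, whose states satisfy
$$(r^n,\gamma^n,a^n)\to(r,\gamma,a)\ \text{ uniformly on }[0,T],\qquad p_j^n(T)\to\sqrt{\gamma_j(T)^2-m_j^2}\;\nu_j .$$
The controls can be chosen of either type in Lemma 4.4.

*Proof.* We replace the relaxed motion by the motion of beads on disjoint frictionless wires, and then replace the wires by a magnet.

*Step 1: Reparametrization.* The system (4.1), (4.2) is affine in $w$ and Lipschitz in the state near the given trajectory. By Gronwall's lemma, an $L^1$-small change of $w$ changes the solution by a uniformly small amount. We may therefore assume that $w_j$ is smooth, equals $p_j^0/|p_j^0|$ near $t=0$, and equals $\nu_j$ near $t=T$.

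Set
$$s_j(t)=\int_0^t\sigma_j(\gamma_j)\,dt',\qquad \ell_j=s_j(T),\qquad c_j=r_j\circ s_j^{-1}.$$
Then $c_j$ is $C^2$ and $|c_j'|\le1$. For small $\theta>0$ we extend it within $D$ to $[0,\ell_j+2\theta]$, in such a way that $c_j'=\nu_j$ on $[\ell_j-2\theta,\ell_j+2\theta]$. The triple $(s,\gamma,a)$ is the unique solution of (4.1) together with
$$\dot s_j=\sigma_j(\gamma_j),\qquad s_j(0)=0,\qquad r_j=c_j(s_j). \tag{4.4}$$

*Step 2: Wires.* We construct smooth, injective, unit-speed curves $c_j^n:[0,\ell_j+\theta]\to D$ with pairwise disjoint images and the following properties:

- $c_j^n$ has the same initial point and initial tangent as $c_j$;
- $c_j^n\to c_j$ uniformly;
- $(c_j^n)'\to\nu_j$ uniformly on $[\ell_j-\theta,\ell_j+\theta]$.

Keep the straight final segment of $c_j$. Keep also a straight initial segment, so short that the $N$ initial segments are disjoint. Divide the remaining parameter range into intervals $[s,s']$ of length at most $1/n$. On each of them, join $c_j(s)$ to $c_j(s')$ by two segments of length $(s'-s)/2$. This is possible because $|c_j'|\le1$. We obtain unit-speed polygons within distance $2/n$ of the $c_j$.

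Now move all vertices, except those of the initial segments, into general position. Generic segments in $\mathbb R^3$ do not meet, so the polygons become simple and pairwise disjoint. Round off the corners in small balls, parametrize by arc length, and restrict to $[0,\ell_j+\theta]$. These last operations change positions, lengths and the final direction by arbitrarily small amounts.

*Step 3: Convergence of the beads.* Let $(s^n,\gamma^n,a^n)$ solve (4.1), (4.4) with $c^n$ in place of $c$. Fix $\kappa>0$ smaller than $\theta$ and smaller than $\min_{j,t}(\gamma_j(t)-m_j)$. Let $T_n\le T$ be maximal such that
$$|s_j^n-s_j|\le\kappa,\qquad |\gamma_j^n-\gamma_j|\le\kappa\qquad\text{on }[0,T_n]\text{ for all }j .$$
After $T_n$, keep $s^n$ and $r^n$ constant.

By Lemma 4.1, every subsequence has a further subsequence along which $T_n\to T_*$ and $(s^n,r^n,\gamma^n,a^n)$ converges uniformly. On $[0,T_*]$ the limit solves (4.1), (4.4) with the curves $c_j$, so it equals $(s,r,\gamma,a)$ there. The deviations at time $T_n$ therefore tend to zero, which forces $T_n=T$ for large $n$. Thus the whole sequence converges on $[0,T]$, and $(c_j^n)'(s_j^n(T))\to\nu_j$.

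It remains to approximate one bead motion. We fix $n$ and drop it from the notation.

*Step 4: The constraint force is magnetic.* Put $\tau_j=c_j'(s_j)$ and $p_j=(\gamma_j^2-m_j^2)^{1/2}\tau_j$. Then $p_j(0)=p_j^0$ and $v_j=\dot r_j\neq0$. Equation (4.1) gives $\frac d{dt}|p_j|=\mathcal E_j\cdot\tau_j$. Hence
$$Q_j:=\dot p_j-\mathcal E_j=|p_j|\,|v_j|\,c_j''(s_j)-\mathcal E_j+(\mathcal E_j\cdot\tau_j)\tau_j$$
is perpendicular to $v_j$. Defining
$$\beta_j=\frac{Q_j\times v_j}{q_j|v_j|^2}-\mathcal B_j,$$
we obtain
$$\dot p_j=\mathcal E_j+q_jv_j\times\big(\mathcal B_j+\beta_j(t)\big). \tag{4.5}$$
The function $a$ is continuous in $\mathcal X$, and its pairing with any element of the domain of $\Lambda$ is continuously differentiable. By the first part of Lemma 3.3, $\mathcal E_j$ and $\mathcal B_j$ are thus $C^1$ in time. So is $\beta_j$, and Lemma 4.4 applies.

*Step 5: The magnet.* Take $u$ and $\delta$ from Lemma 4.4. Write $y=(r,p,z)$ for the bead motion and $\tilde y$ for the solution of (3.1) with control $u$. Let $\mu$ be so small that the $\mu$-neighborhood of the wires is relatively compact in $D$. As long as $|\tilde y-y|\le\delta$, estimate (4.3) gives
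$$\big|\tilde v_j\times\nabla\eta_u(\tilde r_j)-v_j\times\beta_j\big|\le L|\tilde r_j-r_j|+\mu\delta+|\beta_j|\,|\tilde v_j-v_j| .$$
All other terms in (3.1) and (4.5) are Lipschitz, with constants independent of $u$. Therefore
$$|\tilde y(t)-y(t)|\le C\int_0^t\big(|\tilde y-y|+\mu\delta\big)\,dt',$$
where $C$ depends on neither $\mu$ nor $\delta$. Gronwall's lemma yields $|\tilde y-y|\le\mu\delta e^{CT}$.

For $\mu<e^{-CT}$ this bound is smaller than $\delta$, so it holds on all of $[0,T]$. Thus $u$ is admissible, and $\tilde y\to y$ uniformly as $\mu\to0$. A diagonal argument completes the proof. ∎

**Remark 4.6.** The theorem has a converse. By Lemma 4.1, a uniform limit of admissible solutions is a kinematic solution, and it inherits the inequality
$$|r_j(t_2)-r_j(t_1)|\le\int_{t_1}^{t_2}\sigma_j(\gamma_j)\,dt .$$
It is therefore a relaxed motion, provided that $r_j\in D$ and $\gamma_j>m_j$ throughout.

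## 5 Approximate controllability

We first steer the relaxed system, using the variables $(r,\gamma,z)$. Let
$$M=\{(r,\gamma,z):\ r\in W,\ \gamma_j>m_j\text{ for all }j,\ H(r,\gamma,z)=h\}.$$
Let $\mathcal C\subset M$ be the set of points that are limits of end points of relaxed motions of arbitrary duration. This set is closed in $M$ and contains $y^0=(r^0,\gamma^0,a^0)$.

**Definition 5.1.** A *move* of particle $j$ is a path $[0,1]\to M$ along which $r_l$ and $\gamma_l$ are constant for $l\ne j$, and which is of one of two types:

- *transport:* $z$ is constant and $r_j(s)=r_j(0)+s\xi$ with $\xi\in\mathbb R^3$;
- *emission:* $r_j$ is constant and $z(s)=z(0)+sP_\lambda F(r_j)\zeta$ with $\lambda>0$ and $\zeta\in\mathbb C^3$.

In both cases $\gamma_j$ is determined by $H=h$. A move traversed backwards is again a move, so emission includes absorption.

**Lemma 5.2.** A move that starts in $\mathcal C$ ends in $\mathcal C$.

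*Proof.* Take a relaxed motion that ends, at some time $t_0$, at a point $(\tilde r,\tilde\gamma,\tilde z)$ close to the start of the move. We continue it on $[t_0,t_0+1/\varepsilon]$ as a kinematic solution in which only particle $j$ moves. By (4.1), the other particle energies stay constant.

For a transport choose $\dot r_j=\varepsilon\xi$. Then
$$z(t_0+s/\varepsilon)-\tilde z=-q_je^{\mathrm i\Lambda t_0}\int_0^se^{\mathrm i\Lambda s'/\varepsilon}F(\tilde r_j+s'\xi)\xi\,ds' .$$
As $\varepsilon\to0$, each component tends to zero uniformly in $s\in[0,1]$, by the Riemann–Lebesgue lemma and $\omega_k>0$. The components are dominated by a fixed element of $\ell^2$, so the convergence holds in $\mathcal X$.

For an emission choose
$$\dot r_j=-\frac{\varepsilon}{q_j}\big(\zeta e^{-\mathrm i\lambda t}+\bar\zeta e^{\mathrm i\lambda t}\big).$$
Then $r_j-\tilde r_j=O(\varepsilon)$, and
$$z(t_0+s/\varepsilon)-\tilde z=\varepsilon\int_{t_0}^{t_0+s/\varepsilon}e^{\mathrm i\Lambda t}F(\tilde r_j)\big(\zeta e^{-\mathrm i\lambda t}+\bar\zeta e^{\mathrm i\lambda t}\big)\,dt+O(\varepsilon).$$
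Only the components with $\omega_k=\lambda$ survive the averaging. By dominated convergence, the right-hand side tends to $sP_\lambda F(\tilde r_j)\zeta$ in $\mathcal X$, uniformly in $s$.

In both cases $\gamma_j$ follows from energy conservation. So the continuation is uniformly close to the move if we first choose $(\tilde r,\tilde\gamma,\tilde z)$ close to its start and then $\varepsilon$ small. In particular, $r_j$ stays in $D$ and $\gamma_j-m_j$ stays bounded away from zero. Since $|\dot r_j|=O(\varepsilon)$, the speed limit (4.2) holds, and the continuation is a relaxed motion. ∎

**Lemma 5.3.** We have $\mathcal C=M$.

*Proof.* Let $\Pi_K=\sum_{\lambda\le K}P_\lambda$ and $\mathcal X_K=\Pi_K\mathcal X$, with $K$ so large that $\mathcal X_K\ne\{0\}$. Put
$$M_K=\{(r,\gamma,z)\in M:\ z-a^0\in\mathcal X_K\}.$$
Call two points of $M_K$ equivalent if they are joined by finitely many moves within $M_K$. We first show that the equivalence classes are open in $M_K$.

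Fix $y=(r,\gamma,z)\in M_K$ and let $\kappa=\min_j(\gamma_j-m_j)$. Choose balls $U_j$ centered at $r_j$ such that $\prod_jU_j\subset W$ and $V$ oscillates by less than $\kappa/2$ on this product. By Lemma 3.3, for each $j$ the space $\mathcal X_K$ has a basis consisting of vectors $P_\lambda F(x)\zeta$ with $x\in U_j$.

Start from any point of $M_K$ near $y$, and let $d\in\mathcal X_K$ be small. Expand $d$ in this basis. Transport particle $j$ to the corresponding points $x$ in turn, emit the corresponding part of $d$ at each of them, and transport the particle back. During this *round trip*, $\gamma_j$ changes by at most $\kappa/2+O(|d|)$, so all these moves lie in $M_K$. The net effect is
$$z\mapsto z+d,\qquad \gamma_j\mapsto\gamma_j-\tfrac12\big(|z+d|^2-|z|^2\big), \tag{5.1}$$
with all other variables unchanged.

Round trips also transfer energy between particles. Let $e>0$ be small, and choose a unit vector $d_0\in\mathcal X_K$ with $\operatorname{Re}\langle z,d_0\rangle\ge0$. Some multiple $d$ of $d_0$ satisfies
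$$\tfrac12\big(|z+d|^2-|z|^2\big)=e,\qquad |d|\le\sqrt{2e}.$$
A round trip of particle $j$ with $d$, followed by one of particle $l$ with $-d$, passes the energy $e$ from $j$ to $l$ and changes nothing else.

Now let $y'=(r',\gamma',z')\in M_K$ be close to $y$. Starting at $y$, transport each particle to $r_j'$, and then perform one round trip with $d=z'-z$. The resulting particle energies are close to $\gamma'$ and have the same sum. At most $N-1$ small transfers lead to $y'$. Hence the classes are open. By Lemma 5.2, $\mathcal C$ therefore contains the connected component of $y^0$ in $M_K$.

Finally, let $y^1=(r^1,\gamma^1,z^1)\in M$ be arbitrary. Replace $z^1$ by
$$z^K=\Pi_Kz^1+(I-\Pi_K)a^0$$
and adjust $\gamma_1^1$ so that $H=h$. For large $K$ this gives points $y^K\in M_K$, and $y^K\to y^1$. Fix a path from $r^0$ to $r^1$ in $W$. For large $K$, we have $V+\frac12|(I-\Pi_K)a^0|^2<h$ along it.

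We connect $y^0$ to $y^K$ in $M_K$ in three stages. First shrink $\Pi_Kz$ linearly to zero, then move $r$ along the path, and then let $\Pi_Kz$ grow linearly to $\Pi_Kz^1$. The kinetic energy $h-V(r)-\frac12|z|^2$ stays positive throughout. We share it among the particles in positive proportions that vary continuously from those of $y^0$ to those of $y^K$. Thus $y^K\in\mathcal C$, and $y^1\in\mathcal C$ because $\mathcal C$ is closed. ∎

Combining this lemma with the relaxation theorem, we arrive at the main result.

**Theorem 5.4 (Controllability on the energy shell).** Let Assumptions 3.1 and 3.2 hold. For every $(r^1,p^1,a^1)\in\bar\Sigma$ and every $\varepsilon>0$ there is a time $T_0$ with the following property. For each $T\ge T_0$, some time-independent control, admissible on $[0,T]$, achieves
$$|r(T)-r^1|+|p(T)-p^1|+|a(T)-a^1|<\varepsilon .$$
The control can be chosen as the trace of a harmonic polynomial, or so as to vanish outside $\Gamma_0$. No state outside $\bar\Sigma$ can be approximated. In particular,
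$$\overline{\bigcup_{T>0}\mathcal R_T}=\bar\Sigma .$$

*Proof.* Necessity is Lemma 4.2. For sufficiency we may assume that the target lies in $\Sigma$ and that all $p_j^1$ are nonzero. Indeed, for $r\in W$ we have $h-V(r)>0$, so we can perturb $p$ and restore the energy by rescaling $(p,a)$.

With $\gamma^1=\gamma(p^1)$, the set
$$\mathcal O=\{(r^1,\gamma^1,e^{\mathrm i\Lambda T}a^1):T\ge0\}\subset M$$
is relatively compact, because $\Lambda$ is diagonal. Given $\varepsilon'>0$, choose a finite $\varepsilon'$-net in $\mathcal O$. By Lemma 5.3, each of its points is within $\varepsilon'$ of the end point of a relaxed motion. Let $T_0>0$ be an upper bound for the durations of these finitely many motions.

For $T\ge T_0$, select the net point closest to $(r^1,\gamma^1,e^{\mathrm i\Lambda T}a^1)$. Continue the corresponding motion with $w=0$ up to time $T$, which freezes $(r,\gamma,z)$. Since $a(T)=e^{-\mathrm i\Lambda T}z(T)$, the triple $(r,\gamma,a)(T)$ lies within $2\varepsilon'$ of $(r^1,\gamma^1,a^1)$. For small $\varepsilon'$, Theorem 4.5 with $\nu_j=p_j^1/|p_j^1|$ gives the required control. ∎

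**Remark 5.5.** Dark modes are exceptional. The function $\hat\varphi$ is entire and $\hat\varphi(0)=1$. Hence the rescaled profiles $\vartheta^{-3}\varphi(\cdot/\vartheta)$, $0<\vartheta\le1$, have no dark modes except for countably many $\vartheta$. In that case the theorem controls the entire electromagnetic field. The condition $\hat\varphi(\omega_k)\ne0$ is the counterpart, for a cavity, of the Wiener condition used in free space by Komech and Spohn [11].

## 6 Consequences and limitations

The first consequence describes how far a static magnet can accelerate or decelerate the particles.

**Corollary 6.1.**

1. The supremum of $\gamma_1(T)$ over all $T$ and all admissible controls equals $m_1+h-\inf_WV$.
2. Let $r^1\in W$. With arbitrary accuracy, the particles can be brought to rest at $r^1$ at some time $T$, while all the energy $h-V(r^1)$ is stored in one prescribed coupled mode with a prescribed phase.

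*Proof.* Energy conservation and Lemma 4.2 give the upper bound in the first assertion. For the lower bound, apply Theorem 5.4 to targets with $a^1=0$ and $p_j^1=0$ for $j\ge2$. For the second assertion take $p^1=0$. ∎

Next we return to the optimal control problem of [15], with $N=1$ and $\tilde\Omega=\bar D$. Consider the end-time objective $J_2(r(T))+\frac\alpha2\|u\|_{L^2(\Gamma)}^2$ with continuous $J_2$, and denote its infimum over the feasible controls by $\mathcal V(T,\alpha)$.

**Corollary 6.2.** A feasible control exists for every $T>0$. If $D$ is connected and $h>\sup_DV$, then
$$\lim_{T\to\infty}\ \lim_{\alpha\to0}\mathcal V(T,\alpha)=\min_{\tilde\Omega}J_2 .$$

*Proof.* Theorem 4.5, applied with $w=0$, gives feasibility. The inner limit is the infimum of $J_2(r(T))$ over the feasible controls. Under the additional hypotheses we have $W=D$, so Theorem 5.4 gives the outer limit. ∎

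Thus, under our assumptions, the feasibility hypothesis of [15, Theorem 5.1] is automatically satisfied.

Finally, Theorem 5.4 cannot be improved to exact or uniform-time controllability. The reason is a compactness obstruction of the kind found by Ball, Marsden and Slemrod [3].

**Theorem 6.3.** The set $\bigcup_{T>0}\mathcal R_T$ is meager in $\bar\Sigma$. Moreover, there is $\varepsilon_0>0$ such that no $\mathcal R_T$ is $\varepsilon_0$-dense in $\bar\Sigma$.

*Proof.* By Lemma 4.1, the set $\bigcup_{t\le T}\mathcal R_t$ is relatively compact for each $T$.

Take $(r,p,a)\in\Sigma$ with $p\ne0$, and let $\theta>0$ be small. For each coupled mode $k$, add $\theta$ to $a_k$ and rescale $p$ to restore the energy. By Lemma 3.3, this gives infinitely many points of $\Sigma$. They lie within $O(\theta)$ of $(r,p,a)$, and their mutual distances are at least $\sqrt2\,\theta$.

Since points with $p\neq0$ are dense, compact subsets of $\bar\Sigma$ are nowhere dense. This proves the first assertion. Moreover, no relatively compact set comes within $\theta/2$ of all the points just constructed, which proves the second. ∎

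Our argument gives no upper bounds for $T_0$ or $\|u\|_{L^2(\Gamma)}$. We also leave open whether the particle variables and finitely many modes can be reached exactly.

## Appendix A Proof of Lemma 4.4

Let $Y$ be the union of the arcs and $Y_\delta$ its closed $\delta$-neighborhood. The hypotheses imply $|r_j(t)-r_j(s)|\ge|t-s|/C$.

**A potential whose Laplacian vanishes on $Y$.** We omit the index $j$ and set $\tau=\dot r/|\dot r|$ and $g=\dot\beta/|\dot r|$. The matrix
$$S=g\tau^\top+\tau g^\top-\tfrac12(g\cdot\tau)(I+\tau\tau^\top)$$
is continuous in $t$, symmetric and trace-free, and it satisfies $S\dot r=\dot\beta$. Put $f_0(t)=\int_0^t\beta\cdot\dot r\,dt'$. With $d=r(t)-r(s)$ we have, uniformly as $d\to0$,
$$\beta(t)-\beta(s)-S(s)d=\int_s^t\big(S(t')-S(s)\big)\dot r(t')\,dt'=o(|d|).$$
Consequently,
$$
\begin{aligned}
&f_0(t)-f_0(s)-\beta(s)\cdot d-\tfrac12\,d\cdot S(s)d\\
&\qquad=\int_s^t\big[\beta(t')-\beta(s)-S(s)\big(r(t')-r(s)\big)\big]\cdot\dot r(t')\,dt'=o(|d|^2).
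\end{aligned}
$$
Together with the continuity of $S$, these are the hypotheses of Whitney's $C^2$ extension theorem [18]. It provides $f\in C_c^2(\mathbb R^3)$ with $\nabla f(r_j(t))=\beta_j(t)$ and $\nabla^2f(r_j(t))=S_j(t)$. Let $L$ be the Lipschitz constant of $\nabla f$. Since $\Delta f$ vanishes on $Y$,
$$\sup_{Y_{3\delta}}|\Delta f|\to0\qquad\text{as }\delta\to0 . \tag{A.1}$$

**Harmonic correction.** Let $f_\delta$ be the Newtonian potential with $\Delta f_\delta=\mathbf 1_{Y_{3\delta}}\Delta f$. Then $f-f_\delta$ is harmonic in the interior of $Y_{3\delta}$.

For $\varrho\ge\delta$ and any $x$, the set $Y_{3\delta}\cap B_\varrho(x)$ is covered by at most $C\varrho/\delta$ balls of radius $C\delta$. Its volume is thus at most $C\delta^2\varrho$. A dyadic decomposition gives
$$\int_{Y_{3\delta}}\frac{dy}{|x-y|^2}\le4\pi\delta+\sum_{l\ge0}\frac{C\delta^2\,2^{l+1}\delta}{(2^l\delta)^2}\le C\delta .$$
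With (A.1) this yields $\|\nabla f_\delta\|_\infty=o(\delta)$.

Embedded $C^2$ arcs have positive reach. For small $\delta$, the set $Y_{2\delta}$ is therefore a disjoint union of capped tubes in $D$, and its complement is connected. Fix such a $\delta\le\mu$ with $\|\nabla f_\delta\|_\infty\le\mu\delta/3$.

Walsh's theorem [7, Chapter 1] states that a function harmonic near a compact set with connected complement is, on that set, a uniform limit of harmonic polynomials. We apply it to $f-f_\delta$ on $Y_{2\delta}$. By interior gradient estimates, there is a harmonic polynomial $\eta$ with
$$|\nabla\eta-\nabla f|\le\tfrac23\mu\delta\qquad\text{on }Y_\delta .$$
Green's formula shows that $\eta=\eta_u$ for $u=\eta|_\Gamma$, and (4.3) follows.

**Controls on $\Gamma_0$.** We use the usual duality proof of the Runge property [8]. Let $U$ be open with $\bar D\subset U\Subset\Omega$. Suppose that $g\in L^2(U)$ is orthogonal to $\eta_u$ for all $u$ vanishing outside $\Gamma_0$. Extend $g$ by zero, and let $\psi\in H_0^1(\Omega)$ solve $\Delta\psi=g$. Since $\Omega$ is Lipschitz, $\partial_n\psi\in L^2(\Gamma)$ by [14, Theorem 4.24]. The very weak formulation gives
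$$\int_\Omega g\,\eta_u\,dx=\int_\Gamma u\,\partial_n\psi\,d\varsigma\qquad\text{for all }u\in L^2(\Gamma).$$
Hence $\partial_n\psi=0$ on $\Gamma_0$, and the extension of $\psi$ by zero is harmonic across $\Gamma_0$.

As $\Gamma$ is connected and Lipschitz, one component of $\Omega\setminus\bar U$ contains an inner neighborhood of all of $\Gamma$. By analyticity, $\psi$ vanishes on that component. Thus $\partial_n\psi=0$ on $\Gamma$, and $g$ is orthogonal to every $\eta_u$.

It follows that the polynomial $\eta$ is a limit in $L^2(U)$ of potentials whose controls vanish outside $\Gamma_0$. Their gradients converge uniformly on $\bar D$, so one of them satisfies (4.3). ∎
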